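\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\ind}{\mathbf{1}}

\title{Adaptive estimation of the stationary density of a Markov chain:\\ an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Lacour's oracle inequality for the penalized projection estimator of the stationary density of a geometrically ergodic Markov chain. The estimation error is treated as a single random vector, whose norm is controlled by a one-step bound on $\sqrt{H^2+\|s\|^2}$. Splitting, renewal theory, chaining and Talagrand's inequality are not used. The penalty remains proportional to $D_m/n$ and the remainder is of order $1/n$. The proof also allows unbounded densities and models of dimension up to $n$, and it yields the corresponding bounds for the joint and transition densities.
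\end{abstract}

\section{Introduction}

Penalized projection estimators adapt to the unknown smoothness of a density at no logarithmic cost. For independent observations this was shown by Birg\'e and Massart \cite{BM}, and a general theory is developed by Barron, Birg\'e and Massart \cite{BBM}. Lacour \cite{L} states such a result for geometrically ergodic Markov chains. She splits the chain to create an atom, cuts the trajectory at the visits to that atom, and applies a maximal inequality, Bernstein's inequality and chaining to the excursions.\footnote{Our comparisons refer to the arXiv version of \cite{L}. There is an erratum \cite{Lerr}, whose text we have not seen. No result of either is used in our proofs.}

A shorter route goes through absolute regularity. Nummelin and Tuominen \cite{NT} show that a geometrically ergodic chain has geometrically decreasing $\beta$-mixing coefficients. Comte and Merlev\`ede \cite{CM} prove an oracle inequality for $\beta$-mixing sequences by combining Berbee's coupling \cite{Be}, Viennet's covariance inequality \cite{V} and Talagrand's concentration inequality \cite{T}. Lerasle \cite{Le} improves their constants in a bound in probability, which allows unbounded densities and dimensions up to $n$. Asin and Johannes \cite{AJ} use coupling and Talagrand's inequality for another selection rule. This is the simplest route known to us, but its decisive step is delegated to a deep theorem on empirical processes.

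Our purpose is to prove Lacour's theorem without quoting any such result. We retain from the mixing literature the division of the sample into alternate blocks. In place of chaining or Talagrand's inequality, we use the fact that $R(s)=\sqrt{H^2+\|s\|^2}$ satisfies
\[
R(s+z)-R(s)\le\Big\langle\frac{s}{R(s)},z\Big\rangle+\frac{\|z\|^2}{2H}.
\]
To first order, a new block $z$ is seen in only one direction, and that direction is determined by the earlier blocks. There is therefore no supremum of a process to control. We also obtain the decay of the mixing coefficients from a one-line recursion, so that no regeneration theory remains in the background.

These devices have antecedents. Exponential supermartingales built on a norm are used by Pinelis \cite{P}. Rakhlin and Sridharan \cite{RS} reduce the norm of a martingale to a scalar martingale by a pathwise inequality, and the display above is an instance of their idea. The exponential of a smoothed norm is also a familiar Lyapunov function, see for example \cite{DM}. The resulting tail bound (Lemma \ref{lem:norm}) is not new in strength: up to constants it follows from \cite{T}, and Janz \cite{J} gives finer bounds of this type for martingales. The contribution of this note is the elementary proof of the oracle inequality.

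Section 2 lists the hypotheses. The main theorem is stated in Section 3 and its consequences for the transition density in Section 4. Section 5 contains the proofs.

\section{The framework}

\subsection{Assumptions on the chain}

Let $(X_i)_{i\ge0}$ be a Markov chain on $\R^p$ with kernel $P$ and an invariant probability $\mu$ which has a Lebesgue density. The setting of \cite{L} is $p=1$, and we shall use $p=2$ in Section 4. The function $f$ to be estimated is the restriction of this density to $[0,1]^p$. Functions on $[0,1]^p$ are extended by zero, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2([0,1]^p)$. We write $\|\nu-\nu'\|_{TV}=\sup_A|\nu(A)-\nu'(A)|$ and assume the following.
\begin{enumerate}
\item[H1.] $X_0$ has law $\mu$.
\item[H2.] $\|f\|<\infty$.
\item[H3.] For some finite function $V$ and some $\rho\in(0,1)$, we have $\|P^k(x,\cdot)-\mu\|_{TV}\le V(x)\rho^k$ for all $x$ and all $k\ge1$.
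\end{enumerate}
H1 and H3 are Assumptions A2 and A5 of \cite{L}, and H2 follows from her A3 (boundedness of $f$). Her assumptions A1 and A4 (irreducibility and minorization) will not be invoked. Set
\[
\beta_k=\int\|P^k(x,\cdot)-\mu\|_{TV}\,\mu(dx),\qquad B=\sum_{k\ge0}\beta_k .
\]
Since $\mu$ has no point masses, $B\ge\beta_0=1$. Although $V$ need not be integrable, Lemma \ref{lem:mix} below provides $L\ge1$ and $\theta\in(0,1)$ such that $\beta_k\le L\theta^k$.

\subsection{Assumptions on the models}

The models $(S_m)_{m\in\mathcal M_n}$ are distinct linear subspaces of $L^2([0,1]^p)$ with three properties.
\begin{enumerate}
\item[M1.] The dimension $D_m$ of $S_m$ satisfies $1\le D_m\le n$.
\item[M2.] $\|t\|_\infty\le r_0\sqrt{D_m}\,\|t\|$ for all $t\in S_m$, with $r_0$ independent of $m$ and $n$.
\item[M3.] $S_m\subset S_{m'}$ whenever $D_m\le D_{m'}$.
\end{enumerate}
These are the conditions of \cite{L}, except that $D_m\le\sqrt n$ is required there. The usual examples are trigonometric polynomials, dyadic piecewise polynomials and wavelets.

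\section{Estimation of the stationary density}

\subsection{The risk of the projection estimator}

Let $\hat f_m$ minimize $\gamma_n(t)=\|t\|^2-\frac2n\sum_{i=1}^nt(X_i)$ over $S_m$, and let $f_m$ be the orthogonal projection of $f$ on $S_m$. In an orthonormal basis $(\varphi_\lambda)$ of $S_m$,
\begin{equation}\label{eq:Phi}
\hat f_m=\frac1n\sum_{i=1}^n\Phi_m(X_i),\qquad\text{where }\ \Phi_m(x)=\sum_\lambda\varphi_\lambda(x)\varphi_\lambda\in S_m .
\end{equation}
Hence $\E\hat f_m=f_m$, $\gamma_n(\hat f_m)=-\|\hat f_m\|^2$ and
\begin{equation}\label{eq:pyth}
\|\hat f_m-f\|^2=d^2(f,S_m)+\chi_m^2,\qquad\text{where }\ \chi_m=\|\hat f_m-f_m\| .
\end{equation}
All the probability needed for model selection is contained in the next statement.

\begin{prop}\label{prop}
Assume H1--H3 and let $S_m$ satisfy M1 and M2. Put
\[
\kappa=64r_0^2B,\qquad v=\sqrt{\|f\|/r_0}\,\sum_{k\ge0}\sqrt{\beta_k},\qquad\varepsilon_n=nL\theta^{n^{3/8}} .
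\]
Then $\E\chi_m^2\le4r_0^2BD_m/n$ and, for every $z\ge D_m$,
\begin{equation}\label{eq:tail}
\Pp\Big(\chi_m^2>\frac{\kappa z}{n}\Big)\le4e^{2v}e^{-z^{1/8}/2}+\varepsilon_n .
\end{equation}
\end{prop}

\subsection{Adaptive estimation}

The penalized estimator is $\tilde f=\hat f_{\hat m}$, where
\[
\hat m\in\underset{m\in\mathcal M_n}{\arg\min}\,\big[\gamma_n(\hat f_m)+\pen(m)\big],\qquad\pen(m)=K\frac{D_m}{n}.
\]

\begin{thm}\label{th:f}
Assume H1--H3 and M1--M3. If $K\ge K_0=256r_0^2B$, then for all $n\ge1$
\[
\E\|\tilde f-f\|^2\le\inf_{m\in\mathcal M_n}\big\{d^2(f,S_m)+3\,\pen(m)\big\}+\frac{C_1}{n},
\]
where $C_1$ depends only on $r_0$, $\|f\|$, $L$ and $\theta$.
\end{thm}

\begin{rem}
This contains the main theorem of \cite[Section 3.2]{L}, whose right-hand side is $3\inf_m\{d^2(f,S_m)+\pen(m)\}+C_1/n$. As there, $K_0$ depends on $r_0$ and on the law of the chain. Its form, a multiple of $r_0^2\sum_k\beta_k$, is the one found in \cite{CM,Le}. We have not optimized the numerical factor.
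\end{rem}

Inserting a model of the appropriate dimension in the infimum gives the rate.

\begin{cor}\label{cor}
In Theorem \ref{th:f}, suppose that $d(f,S_m)=O(D_m^{-\alpha})$ for some $\alpha>0$ and that $\mathcal M_n$ contains a model with $D_m\asymp n^{1/(2\alpha+1)}$. Then $\E\|\tilde f-f\|^2=O(n^{-2\alpha/(2\alpha+1)})$.
\end{cor}

The hypothesis on the bias is the standard approximation property of the Besov space $B^\alpha_{2,\infty}$ for the usual models of sufficient regularity \cite[Lemma 12]{BBM}.

\section{Estimation of the transition density}

In this section $p=1$, $n\ge2$, and $P$ has a density $\pi$. The pair $(X_i,X_{i+1})$ then has density $g(x,y)=f(x)\pi(x,y)$ on $[0,1]^2$. Norms of functions of two variables are taken over this square.

\subsection{The joint density}

Let $\tilde g$ be the estimator of Section 3 computed from the $n-1$ pairs $(X_i,X_{i+1})$, with the models $S_m\otimes S_m$ and the penalty $\pen^{(2)}(m)=K^{(2)}D_m^2/n$.

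\begin{thm}\label{th:g}
Assume H1, H3 and M1--M3, with $D_m^2\le n-1$ for all $m$. If $K^{(2)}\ge512r_0^4(1+B)$, then
\[
\E\|\tilde g-g\|^2\le\inf_{m\in\mathcal M_n}\big\{d^2(g,S_m\otimes S_m)+3\,\pen^{(2)}(m)\big\}+\frac{C_2}{n},
\]
with $C_2$ independent of $n$.
\end{thm}

\subsection{The quotient estimator}

Fix $\eta>0$. Set $\tilde\pi(x,y)=\tilde g(x,y)/\tilde f(x)$ when this ratio is defined and has modulus at most $n^\eta$, and $\tilde\pi(x,y)=0$ otherwise.

\begin{thm}\label{th:pi}
Assume H1--H3 and M1--M3, with $D_m\le n^{1/4}$ for all $m$. Suppose that $\|\pi\|_\infty<\infty$, that $f\ge c>0$ on $[0,1]$, and that $\max_{m\in\mathcal M_n}\|f-f_m\|_\infty\to0$. Then, as $n\to\infty$,
\[
\E\|\tilde\pi-\pi\|^2\le\frac{8}{c^2}\Big(\E\|\tilde g-g\|^2+\|\pi\|_\infty^2\,\E\|\tilde f-f\|^2\Big)+o(1/n).
\]
\end{thm}

In \cite{L}, the uniform convergence of $f_m$ is obtained by approximation theory from the conditions $f\in B^\alpha_{2,\infty}$, $\alpha>1/2$, and $D_m\ge\ln n$. Rates for $\tilde g$ and $\tilde\pi$ follow as in Corollary \ref{cor}.

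\section{Proofs}

\subsection{Decay of the mixing coefficients}

The following fact is due to Nummelin and Tuominen \cite{NT}. We prove it directly from the classical first-entrance decomposition.

\begin{lem}\label{lem:mix}
Under H1 and H3, there are $L\ge1$ and $\theta\in(0,1)$ such that $\beta_k\le L\theta^k$ for all $k\ge0$.
\end{lem}

\begin{proof}
The function $\sup_{k\ge0}\rho^{-k}\|P^k(x,\cdot)-\mu\|_{TV}$ is finite and measurable. So it is bounded by some $L\ge1$ on a set $G$ with $\mu(G)\ge1/2$. Let $\tau=\inf\{k\ge0:X_k\in G\}$ and put
\[
u_k=\Pp(\tau>k),\qquad w_k=\E\big[\rho^{k-\tau}\ind_{\tau\le k}\big].
\]
The Markov property at $\tau$ gives
\[
P^k(x,A)-\mu(A)=\E_x\big[\ind_{\tau>k}\big(\ind_A(X_k)-\mu(A)\big)\big]+\E_x\big[\ind_{\tau\le k}\big(P^{k-\tau}(X_\tau,A)-\mu(A)\big)\big].
\]
Taking the supremum over $A$ and integrating against $\mu$, we get $\beta_k\le u_k+Lw_k$. Taking instead $A=G$ and integrating, we get $0\le-\mu(G)u_k+Lw_k$, whence $u_k\le2Lw_k$. Therefore
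\[
u_{k+1}+w_{k+1}=u_k+\rho w_k\le\theta(u_k+w_k),\qquad\theta=1-\frac{1-\rho}{2L+1}.
\]
As $u_0+w_0=1$, we conclude that $\beta_k\le L(u_k+w_k)\le L\theta^k$.
\end{proof}

\subsection{Proof of Proposition \ref{prop}}

Write $D=D_m$ and $\Phi=\Phi_m$. Since $\langle\Phi(x),t\rangle=t(x)$ for $t\in S_m$, M2 gives $\|\Phi(x)\|\le r_0\sqrt D$ for almost every $x$. The vectors $Y_i=\Phi(X_i)-f_m$ are thus centered, with $\|Y_i\|\le2r_0\sqrt D$ almost surely, and $\chi_m=\|Y_1+\dots+Y_n\|/n$.

\medskip\noindent\emph{First step: variances.}
Let $\sigma_k$ be the law of $(X_0,X_k)$ minus $\mu\otimes\mu$. The measure $|\sigma_k|$ has mass at most $2\beta_k$, so
\[
|\E\langle Y_0,Y_k\rangle|=\Big|\int\langle\Phi(x),\Phi(y)\rangle\,d\sigma_k\Big|\le2\beta_kr_0^2D .
\]
Moreover $|\sigma_k|$ is dominated by the sum of these two laws, so $\int t(x)^2t(y)^2\,d|\sigma_k|\le2\E t(X_0)^4$. If $t\in S_m$ and $\|t\|\le1$, then $\E t(X_0)^4\le\|t\|_\infty^3\int|t|f\le r_0^3D^{3/2}\|f\|$. By the Cauchy--Schwarz inequality,
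\[
\big|\E[\langle t,Y_0\rangle\langle t,Y_k\rangle]\big|=\Big|\int t(x)t(y)\,d\sigma_k\Big|\le2\sqrt{\beta_k}\,\big(r_0^3D^{3/2}\|f\|\big)^{1/2}.
\]
Summing these covariances over a finite set $I$ of indices gives, for the same $t$,
\begin{equation}\label{eq:var}
\E\Big\|\sum_{i\in I}Y_i\Big\|^2\le4r_0^2B\,D\,|I|,\qquad
\E\Big\langle t,\sum_{i\in I}Y_i\Big\rangle^2\le4r_0^2v\,D^{3/4}\,|I| .
\end{equation}
The first inequality proves the bound on $\E\chi_m^2$. The second has a smaller power of $D$, and the next lemma, proved at the end of this subsection, converts this gain into a tail bound.

\begin{lem}\label{lem:norm}
Let $Z_1,\dots,Z_N$ be independent centered vectors in a Euclidean space, with $\|Z_j\|\le1$, and let $v_j=\sup_{\|t\|\le1}\E\langle t,Z_j\rangle^2$. If $H>0$, $\sum_j\E\|Z_j\|^2\le H^2$ and $\sum_jv_j\le v$, then
\[
\Pp\big(\|Z_1+\dots+Z_N\|>2H\big)\le2e^{2v-H/2}.
\]
\end{lem}

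\noindent\emph{Second step: blocks.}
Cut $\{1,\dots,n\}$ into consecutive intervals $I_1,I_2,\dots$ of length $q=\lfloor n^{3/8}\rfloor$, the last one possibly shorter. Put
\[
a=2r_0D^{3/8}\sqrt n,\qquad Z_j=\frac1a\sum_{i\in I_j}Y_i,\qquad H=\frac{\sqrt{Bz}}{D^{3/8}}\ge z^{1/8}.
\]
Then $\|Z_j\|\le qD^{1/8}/\sqrt n\le1$. By \eqref{eq:var}, $\sum_j\E\|Z_j\|^2\le BD^{1/4}\le H^2$ and $\sum_jv_j\le v$. Thus all the hypotheses of Lemma \ref{lem:norm} hold except independence.

Let $J$ be the set of odd, or of even, block indices. Condition on the chain up to the end of $I_{j-2}$, and call $x$ its position at that time. The block $I_j$ then starts from the law $P^{q+1}(x,\cdot)$ instead of $\mu$. So the conditional law of $Z_j$ is within $\|P^{q+1}(x,\cdot)-\mu\|_{TV}$ of its unconditional law. Averaging over $x$, we see that replacing $Z_j$ by an independent copy moves the law of $(\dots,Z_{j-4},Z_{j-2},Z_j)$ by at most $\beta_{q+1}$ in total variation. We make these replacements one at a time, starting from the last index of $J$, and apply Lemma \ref{lem:norm} to the copies:
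\[
\Pp\Big(\Big\|\sum_{j\in J}Z_j\Big\|>2H\Big)\le2e^{2v-H/2}+|J|\beta_{q+1}.
\]
If the odd and the even sums both have norm at most $2H$, then $\chi_m^2\le(4aH/n)^2=\kappa z/n$. Adding the two probabilities and using $n\beta_{q+1}\le\varepsilon_n$ proves \eqref{eq:tail}. \qed

\begin{proof}[Proof of Lemma \ref{lem:norm}]
Let $R(s)=\sqrt{H^2+\|s\|^2}$. Fix a vector $s$ and put $t=s/R(s)$, so that $\|t\|\le1$. By concavity of the square root, and since $R(s)\ge H$,
\[
R(s+Z_j)-R(s)\le\frac{R(s+Z_j)^2-R(s)^2}{2R(s)}\le\langle t,Z_j\rangle+\frac{\|Z_j\|^2}{2H}=:\xi .
\]
The left side is also at most $1$, because $R$ is $1$-Lipschitz. Now $e^{\min(1,x)}\le1+x+x^2$ for every real $x$. Also $\E\langle t,Z_j\rangle=0$ and $\xi^2\le2\langle t,Z_j\rangle^2+\|Z_j\|^2/(2H^2)$. Hence
\[
\E e^{R(s+Z_j)}\le e^{R(s)}\big(1+\E\xi+\E\xi^2\big)\le e^{R(s)}\exp\Big(2v_j+\Big(\frac1{2H}+\frac1{2H^2}\Big)\E\|Z_j\|^2\Big).
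\]
By independence we may apply this conditionally, with $s=Z_1+\dots+Z_{j-1}$. Starting from $R(0)=H$, we obtain
\[
\E e^{\|Z_1+\dots+Z_N\|}\le\E e^{R(Z_1+\dots+Z_N)}\le e^{3H/2+2v+1/2}.
\]
Markov's inequality and $\sqrt e<2$ finish the proof.
\end{proof}

\subsection{Proof of Theorem \ref{th:f}}

Let $W=\max_m(\chi_m^2-\kappa D_m/n)_+$. Since $K\ge4\kappa$, every model satisfies $\chi_m^2\le\pen(m)/4+W$.

\medskip\noindent\emph{First step: a deterministic bound.}
Fix $m$, and put $b=\|f_{\hat m}-f_m\|$ and $\hat b=\|\hat f_{\hat m}-\hat f_m\|$. Let $S_{m'}$ be the larger of $S_m$ and $S_{\hat m}$. The orthogonal projection onto the smaller space sends $\hat f_{m'}$ and $f_{m'}$ to their counterparts in that space. Consequently $|b-\hat b|\le\chi_{m'}$ and $\chi_{\hat m}\le\chi_{m'}$. By Pythagoras' theorem, passing from the smaller model to the larger lowers the squared bias by $b^2$ and the minimal contrast by $\hat b^2$.

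If $S_m\subset S_{\hat m}$, the definition of $\hat m$ gives $\pen(\hat m)-\pen(m)\le\hat b^2\le2b^2+2\chi_{\hat m}^2$. By \eqref{eq:pyth},
\[
\|\tilde f-f\|^2-d^2(f,S_m)=\chi_{\hat m}^2-b^2\le2\chi_{\hat m}^2-\tfrac12\pen(\hat m)+\tfrac12\pen(m)\le\tfrac12\pen(m)+2W .
\]
If $S_{\hat m}\subset S_m$, it gives $\hat b^2\le\pen(m)$, and
\[
\|\tilde f-f\|^2-d^2(f,S_m)=\chi_{\hat m}^2+b^2\le3\chi_m^2+2\hat b^2\le3\,\pen(m)+3W .
\]
In both cases $\|\tilde f-f\|^2\le d^2(f,S_m)+3\,\pen(m)+3W$.

\medskip\noindent\emph{Second step: the remainder.}
By M3, at most $z$ models have $D_m\le z$. Also $\chi_m^2\le4r_0^2n\le\kappa n$, so the probability in \eqref{eq:tail} vanishes for $z\ge n^2$. Thus
\[
\E W\le\frac\kappa n\sum_m\int_{D_m}^{n^2}\Pp\Big(\chi_m^2>\frac{\kappa z}n\Big)dz
\le\frac\kappa n\Big(4e^{2v}\int_0^\infty ze^{-z^{1/8}/2}\,dz+n^4\varepsilon_n\Big).
\]
The integral is finite and $n^4\varepsilon_n=Ln^5\theta^{n^{3/8}}$ is bounded in $n$. So $3\E W\le C_1/n$, as required. \qed

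\subsection{Proof of Theorem \ref{th:g}}

If $\|g\|=\infty$, the right-hand side is infinite. Otherwise the chain of pairs $(X_i,X_{i+1})$ satisfies H1 and H2. Started from $(x,y)$, its distance to equilibrium after $k\ge1$ steps is $\|P^{k-1}(y,\cdot)-\mu\|_{TV}$. It therefore satisfies H3, and its mixing coefficients sum to $1+B$. The spaces $S_m\otimes S_m$ are nested, have dimension $D_m^2$, and satisfy M2 with constant $r_0^2$, because $\|\Phi_m(x)\otimes\Phi_m(y)\|\le r_0^2D_m$. Apply Theorem \ref{th:f} with $n-1$ observations and $K=K^{(2)}(n-1)/n\ge K^{(2)}/2$. \qed

\subsection{Proof of Theorem \ref{th:pi}}

Take $n$ so large that $n^\eta\ge2\|\pi\|_\infty$ and $\max_m\|f-f_m\|_\infty\le c/4$. Replacing a ratio of modulus greater than $n^\eta$ by $0$ can then only bring it closer to $\pi$. So, on the event $\Omega=\{\|\tilde f-f\|_\infty\le c/2\}$,
\[
|\tilde\pi-\pi|\le\Big|\frac{\tilde g}{\tilde f}-\pi\Big|\le\frac2c\big(|\tilde g-g|+\|\pi\|_\infty|\tilde f-f|\big),
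\]
which gives the main term. Outside $\Omega$ we use $|\tilde\pi-\pi|\le2n^\eta$.

If $S_{m^*}$ is the largest model, M2 gives $\|\tilde f-f\|_\infty\le c/4+r_0n^{1/8}\chi_{m^*}$. Hence $\Omega^c\subset\{\chi_{m^*}^2>\kappa z/n\}$ with $z=c^2n^{3/4}/(16r_0^2\kappa)$, and $z\ge D_{m^*}$ for large $n$. By \eqref{eq:tail}, $\Pp(\Omega^c)$ decreases faster than any power of $n$, so $4n^{2\eta}\,\Pp(\Omega^c)=o(1/n)$. \qed

\begin{thebibliography}{99}
\bibitem{AJ} N. Asin and J. Johannes, Adaptive non-parametric estimation in the presence of dependence, arXiv:1602.00531 (2016).
\bibitem{BBM} A. Barron, L. Birg\'e and P. Massart, Risk bounds for model selection via penalization, \emph{Probab. Theory Related Fields} 113 (1999), 301--413.
\bibitem{Be} H. Berbee, \emph{Random Walks with Stationary Increments and Renewal Theory}, Mathematisch Centrum, Amsterdam, 1979.
\bibitem{BM} L. Birg\'e and P. Massart, From model selection to adaptive estimation, in \emph{Festschrift for Lucien Le Cam}, Springer, 1997, 55--87.
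\bibitem{CM} F. Comte and F. Merlev\`ede, Adaptive estimation of the stationary density of discrete and continuous time mixing processes, \emph{ESAIM Probab. Stat.} 6 (2002), 211--238.
\bibitem{DM} A. Durmus and \'E. Moulines, Nonasymptotic convergence analysis for the unadjusted Langevin algorithm, \emph{Ann. Appl. Probab.} 27 (2017), 1551--1587.
\bibitem{J} D. Janz, Self-normalised Bennett inequalities for Hilbert-valued martingales, arXiv:2608.15874 (2026).
\bibitem{L} C. Lacour, Nonparametric estimation of the stationary density and the transition density of a Markov chain, \emph{Stochastic Process. Appl.} 118 (2008), 232--260; arXiv:math/0611645.
\bibitem{Lerr} C. Lacour, Erratum to ``Nonparametric estimation of the stationary density and the transition density of a Markov chain'', HAL record hal-01139399.
\bibitem{Le} M. Lerasle, Adaptive density estimation of stationary $\beta$-mixing and $\tau$-mixing processes, \emph{Math. Methods Statist.} 18 (2009), 59--83.
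\bibitem{NT} E. Nummelin and P. Tuominen, Geometric ergodicity of Harris recurrent Markov chains with applications to renewal theory, \emph{Stochastic Process. Appl.} 12 (1982), 187--202.
\bibitem{P} I. Pinelis, Optimum bounds for the distributions of martingales in Banach spaces, \emph{Ann. Probab.} 22 (1994), 1679--1706.
\bibitem{RS} A. Rakhlin and K. Sridharan, On equivalence of martingale tail bounds and deterministic regret inequalities, arXiv:1510.03925 (2015).
\bibitem{T} M. Talagrand, New concentration inequalities in product spaces, \emph{Invent. Math.} 126 (1996), 505--563.
\bibitem{V} G. Viennet, Inequalities for absolutely regular sequences: application to density estimation, \emph{Probab. Theory Related Fields} 107 (1997), 467--492.
\end{thebibliography}

\end{document}
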